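# The Approximation Threshold of Network Routing under Active Congestion Control and Admission Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dimitrov, Epelman and Sharma modeled routing under Random Early Detection (RED) as a multi-commodity flow problem with nonlinear gains, proved it NP-hard, and asked for an approximation algorithm. We determine the best possible guarantee for throughput when commodities have equal value and origins may withhold part of their supply. It is

$$\kappa=\max_{v>0}\frac{v^2}{e^v-1}=0.6476\ldots$$

A polynomial-time algorithm achieves $\kappa-\varepsilon$ on every directed network and for all RED parameters. Achieving $\kappa+\varepsilon$ is NP-hard even if every arc has gain function $1/(1+t)$. For RED with threshold zero we also treat the original model, in which all supply must be sent. There, total packet loss can be approximated within $4/3$, and on symmetric $n$-node networks one policy is within $O(\log^2 n)$ of the minimum loss for all demands at once.

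## 1 Introduction

We study how well traffic can be routed when routers respond to load by discarding packets. Such losses couple the commodities in two ways. A packet that is discarded late has already loaded the earlier arcs of its route, and all packets on an arc are discarded at the same rate, however far they have traveled. The resulting optimization problem is not convex.

The rest of this section describes the loss model, the results, and earlier work. Section 2 states the mathematical program. Section 3 gives the approximation algorithm, and Section 4 shows that its ratio is optimal unless P = NP. Section 5 treats networks with threshold zero, including the case without admission control, and Section 6 treats unknown demand.

### 1.1 Gain Functions

Each arc $a$ has a capacity $u_a>0$ and a threshold $0\le\beta_a\le u_a$. When a total of $t$ units enters the arc, every commodity on it is multiplied by

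$$f_a(t)=\frac{1}{1+\max\{t-\beta_a,0\}/u_a}. \tag{1}$$

For $\beta_a<u_a$ this is the RED gain function of Dimitrov, Epelman and Sharma [7]. The case $\beta_a=u_a=1$ is the function in their hardness proof. The case $\beta_a=0$, $u_a=1$ is the function $1/(1+t)$ used in all their experiments.

We describe an arc by its gain $f=f_a(t)$ and its output $y=tf$. By (1), a pair $(y,f)$ with $y\ge 0$ and $0<f\le1$ arises in this way exactly when

$$f=1\text{ and }y\le\beta_a,\qquad\text{or}\qquad y+(u_a-\beta_a)f=u_a. \tag{2}$$

Thus every arc with positive flow operates in the region

$$\Omega_a=\{(y,f):\ y>0,\ 0<f\le1,\ y+(u_a-\beta_a)f\le u_a\}.$$

### 1.2 Problem and Results

The paper [7] computes local optima with a nonlinear solver, and it closes by asking for absolute performance guarantees. We give such guarantees for commodities of equal value.

Let $b=1.5936\ldots$ be the positive root of $b=2(1-e^{-b})$, and let $B=e^b-1$. The derivative of $v^2/(e^v-1)$ has the sign of $2(1-e^{-v})-v$. This function therefore increases on $(0,b]$ and decreases afterwards, and its maximum is

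$$\kappa=b^2/B=b(2-b)=0.6476\ldots$$

Our main result is that **$\kappa$ is the approximation threshold for maximum throughput with admission control**, that is, when each origin may send less than its supply (Theorems 4 and 8).

When all thresholds are zero we also obtain guarantees without admission control, for the objective of minimizing total loss. One convex quadratic program gives a $4/3$-approximation (Theorem 14). If in addition the network is symmetric, a single policy is $O(\log^2 n)$-competitive for every demand (Theorem 16).

### 1.3 Previous Research

Shigeno [21] and Végh [23] give polynomial algorithms for a single commodity with concave gains. For several commodities, [7] proves NP-hardness by a reduction in which all commodities but one have value zero. We know of no earlier approximation guarantee for the multi-commodity problem. Lossy links have also been studied in fair rate allocation [22] and in routing games [1].

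Our algorithm uses the proportionally fair objective of Kelly, Maulloo and Tan [16], together with the logarithmic change of variables of geometric programming [5]. The new step is an inequality between dual prices (Proposition 6), which turns proportional fairness into a rounding procedure with ratio $\kappa$.

The hardness proof uses Label Cover [3, 18] and long codes [4], in the manner of Feige's partition systems [11]. Random lifts of large girth appear in Feder and Vardi [10]. Andrews and Zhang [2] use girth to make unintended routes long.

The quadratic program of Section 5 is a form of Duffin's extremal length [8]. The factor $4/3$ comes from the same completion of a square as in selfish routing with linear delays [6, 19]. Oblivious routing for quadratic costs is known for lossless flows [9, 13]. Section 6 carries it over to lossy flows using the localization of electrical flows [15, 20].

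## 2 Multi-Commodity Flow with RED Gains

Let $G=(N,A)$ be a directed graph. Commodity $k$ has supply $s^k>0$, an origin $o^k$, and a destination $d^k\ne o^k$ reachable from $o^k$. All data are rational, and $S=\sum_k s^k$. The variables are:

- $r^k$, the amount of commodity $k$ admitted to the network;
- $x_i^k\ge0$, the amount of commodity $k$ at node $i$;
- $\alpha_{ij}^k\ge0$, the fraction of $x_i^k$ forwarded on arc $(i,j)$.

The fractions $\alpha^k_{ij}$ vanish for $i=d^k$, and they sum to 1 at every other node that has an outgoing arc. Flow reaching any other node without outgoing arcs is lost. The problem is

$$\begin{aligned}
\mathrm{OPT}=\max\quad & T=\sum_k x^k_{d^k}\\
\text{s.t.}\quad & x_j^k=r^k\,\mathbb I(j=o^k)+\sum_{i:(i,j)\in A}\alpha_{ij}^kx_i^k\,f_{ij}(t_{ij}),\\
& t_{ij}=\sum_k\alpha_{ij}^kx_i^k,\qquad 0\le r^k\le s^k .
\end{aligned} \tag{3}$$

We call $T$ the *throughput* and $S-T$ the *loss*. The model of [7] is the case $r=s$, which we call the problem *without admission control*.

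A vector $x$ that is feasible together with $(r,\alpha)$ is a *steady state* of that policy. As in [7], $x$ is a variable of the program, and we do not assume that steady states are unique.

We need three basic facts. The first decomposes a solution into walks. Every walk or path below is tagged with its commodity, and $\sum_{P\in k}$ runs over those of commodity $k$.

**Proposition 1.** *Fix a feasible solution, with gains $f_a$ and outputs $y_a$. For a walk $P=(a_1,\dots,a_n)$ from $o^k$ to $d^k$, put $\sigma_{P,i}=\prod_{j>i}f_{a_j}$ and $z_P=r^k\sigma_{P,0}\prod_i\alpha^k_{a_i}$. Then*

$$x^k_{d^k}=\sum_{P\in k}z_P,\qquad \sum_{P\in k}\frac{z_P}{\sigma_{P,0}}\le s^k,\qquad \sum_{(P,i):\,a_i=a}\frac{z_P}{\sigma_{P,i}}\le y_a. \tag{4}$$

*Proof.* The matrix $M_{ij}=\alpha^k_{ij}f_{ij}$ is substochastic, and its row $d^k$ is zero. Iterating $x^k=r^k\mathbf 1_{o^k}+x^kM$ gives

$$x^k=\sum_{n\ge0}r^k\mathbf 1_{o^k}M^n+x',\qquad x'=x'M\ge0 .$$

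Summing the coordinates of $x'=x'M$ shows $x'_{d^k}=0$, which gives the first relation.

From any node, the products of the $\alpha^k$ along walks to $d^k$ sum to at most 1. At $o^k$ this gives the second relation. For the third, split each walk after position $i$ and sum first over the remaining part. What is left is at most the flow leaving $a$. □

The second fact is a converse, in which only inequalities have to be checked. For $\ell\in\mathbb R_+^A$ and a simple path $P$, let $\ell(P)$ be the sum of $\ell$ over $P$, and let $\ell(P,a)$ be the sum over the arcs strictly after $a$. Put $Y_a(v)=u_a-(u_a-\beta_a)e^{-v}$.

**Proposition 2.** *Suppose that rates $z_P\ge0$ on finitely many simple origin-destination paths, and a vector $\ell\ge0$, satisfy*

$$y_a(\ell):=\sum_{P\ni a}z_Pe^{\ell(P,a)}\le Y_a(\ell_a)\quad\forall a,\qquad \sum_{P\in k}z_Pe^{\ell(P)}\le s^k\quad\forall k. \tag{5}$$

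*For these rates, (5) has a coordinatewise least solution $\ell^\circ\ge 0$. Sending $z_Pe^{\ell^\circ(P)}$ into each path $P$ defines a feasible solution of (3) with throughput $\sum_Pz_P$.*

*Proof.* For $0\le\ell'\le\ell$, let $\Psi_a(\ell')$ be the least $v\ge0$ with $Y_a(v)\ge y_a(\ell')$. The map $\Psi$ is continuous and monotone, and it maps the box $[0,\ell]$ into itself. Its iterates from 0 do not depend on $\ell$, and they increase to a fixed point $\ell^\circ\le\ell$.

Each pair $(y_a(\ell^\circ),e^{-\ell_a^\circ})$ satisfies (2). So $e^{-\ell^\circ_a}$ is the true gain of $a$ under the stated path flows. Add up these flows by commodity, and let $\alpha$ record the proportions at each node, arbitrarily where there is no flow. □

The third fact says that for threshold zero, the delivered flow has small electrical energy.

**Proposition 3.** *Let all $\beta_a=0$. For a feasible solution, put $z^k=x^k_{d^k}$ and $w_a=\sum_{(P,i):a_i=a}z_P$. Then*

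$$\sum_a\frac{w_a^2}{u_a}+\sum_k\frac{(z^k)^2}{s^k}\le T .$$

*Proof.* Here $y_a/u_a=1-f_a$. By Cauchy–Schwarz and (4),

$$\frac{w_a^2}{u_a}\le\frac{y_a}{u_a}\sum_{(P,i):a_i=a}z_P\sigma_{P,i}=\sum_{(P,i):a_i=a}z_P(\sigma_{P,i}-\sigma_{P,i-1}).$$

Summed over all arcs, the right side telescopes to $\sum_Pz_P(1-\sigma_{P,0})$. In the same way, $(z^k)^2/s^k\le\sum_{P\in k}z_P\sigma_{P,0}$. Add the two bounds. □

## 3 An Approximation Algorithm

In this section we prove the following.

**Theorem 4.** *For arbitrary thresholds $0\le\beta_a\le u_a$ and any $\varepsilon>0$, one can find paths and rational delivery rates $z_P$ such that*

- *$\sum_Pz_P\ge(\kappa-\varepsilon)\mathrm{OPT}$, and*
- *a feasible solution of (3) realizes these rates exactly.*

*The time is polynomial in the input size and $1/\varepsilon$. The coordinates of the solution, which may be irrational, can be computed to within $\delta$ in time polynomial also in $\log(1/\delta)$.*

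Give each commodity $k$ a private *source arc*, from a new node to $o^k$, with $\beta=u=s^k$. In this section $A$ includes the source arcs, and every path begins with one. The supply constraints in (5) are then the arc constraints of the source arcs.

We first relax the problem by letting an arc divide its time among several operating points.

**Definition 5.** A *time-sharing solution* consists of finitely many simple paths $P$ with rates $\mu_P>0$, and a point $(y_{P,a},f_{P,a})\in\Omega_a$ for each $a\in P$, such that

$$\sum_{P\ni a}\frac{\mu_P}{y_{P,a}\prod_{a'\text{ after }a}f_{P,a'}}\le1\qquad\forall a. \tag{6}$$

Its value is $\mu=\sum_P\mu_P$.

We must replace the operating points of each arc by a single one. Suppose that each arc $a$ charges a rent $R_a$, shared among the packets it outputs. At the point $(y,f)$, the price per packet then changes from $Q$ to $Q/f+R_a/y$. The next proposition finds one point that competes with all others, whatever the incoming price.

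Define the increasing function

$$\Phi(Q)=\begin{cases}\ln^2(1+Q)&0\le Q\le B,\\ b^2\bigl(1+\ln(Q/B)\bigr)&Q\ge B.\end{cases}$$

The function $v^2-b^2\ln(e^v-1)$ is convex and has derivative zero at $v=b$. Taking $v=\ln(1+Q)$ gives

$$b^2\bigl(1+\ln(Q/B)\bigr)\le\Phi(Q)\le\ln^2(1+Q)\qquad(Q>0). \tag{7}$$

By Section 1.2, $\Phi(Q)/Q$ is increasing on $(0,B]$. We also use the inequality

$$\ln v\le (v-1)/\sqrt v\qquad(v\ge1), \tag{8}$$

which is $\theta\le\sinh\theta$ for $\theta=\frac12\ln v$.

**Proposition 6.** *For every arc $a$ and every $R>0$ there is a point $(y,f)\in\Omega_a$, with $y+(u_a-\beta_a)f=u_a$, that has the following property. For all $(y^*,f^*)\in\Omega_a$, all $Q\ge0$ and all $Q^*\ge\Phi(Q)$,*

$$\frac{Q^*}{f^*}+\frac R{y^*}\ \ge\ \Phi\Bigl(\frac Qf+\frac Ry\Bigr).$$

*Proof.* We drop the subscript $a$ and choose the point together with a slope $g$.

- If $R(u-\beta)\le\beta^2$, take $(y,f)=(\beta,1)$ and $g=R/\beta^2$.
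- Otherwise take the $y\in(\beta,u)$ with $y^2/(u-y)=R$, and set $f=(u-y)/(u-\beta)$ and $g=1/(u-\beta)$.

Put $c=f+gy$. With either choice,

$$R=gy^2/f,\qquad c\ge1,\qquad f^*+gy^*\le c\quad\text{on }\Omega . \tag{9}$$

For the first choice, the last inequality follows from $y^*\le\beta+(u-\beta)(1-f^*)$ and $g(u-\beta)\le1$. For the second, it is the inequality that defines $\Omega$. Write $Q'=Q/f+R/y$.

**Case 1: $Q\le B$.** By (9), $1+Q'=(1+Q/c)(c/f)$. Since $\Phi(Q)/Q$ is increasing,

$$\ln(1+Q/c)\le\sqrt{\Phi(Q)/c}\le\sqrt{Q^*/c}.$$

By (8),

$$\ln(c/f)\le\frac{c-f}{\sqrt{cf}}=\sqrt{gR/c}.$$

Now (7), Cauchy–Schwarz and (9) give

$$\Phi(Q')\le\frac{(\sqrt{Q^*}+\sqrt{gR})^2}{c}\le\Bigl(\frac{Q^*}{f^*}+\frac R{y^*}\Bigr)\frac{f^*+gy^*}{c}\le\frac{Q^*}{f^*}+\frac R{y^*}.$$

**Case 2: $Q>B$.** Let $B'=B/f+R/y\ge B$, so that $Q'/Q\le B'/B$. Case 1, applied to the prices $B$ and $b^2$, gives

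$$\Phi(Q')-\Phi(Q)=b^2\ln\frac{Q'}Q\le\Phi(B')-b^2\le b^2\Bigl(\frac1{f^*}-1\Bigr)+\frac R{y^*}.$$

The claim follows because $Q^*\ge\Phi(Q)\ge b^2$. □

**Proposition 7.** *For the paths of any time-sharing solution,*

$$\sup\Bigl\{\sum_P\mu_P\ln\frac{z_P}{\mu_P}\ :\ z>0,\ \ell\ge0,\ (z,\ell)\text{ satisfies (5)}\Bigr\}\ \ge\ \mu\ln\kappa .$$

*Proof.* Ignore arcs that lie on no path, and restrict $\ell_a$ to the interval where $Y_a(\ell_a)>0$. Write the constraints as

$$\sum_{P\ni a}\exp\bigl(\ln z_P+\ell(P,a)-\ln Y_a(\ell_a)\bigr)\le1 .$$

They are convex in $(\ln z,\ell)$ because $Y_a$ is concave. They hold strictly for small $z$, and the supremum is finite. By Lagrangian duality, $b^2$ times the supremum equals $\inf_{R\ge0}D(R)$, where

$$D(R)=\sum_aR_a+\sup_{z,\ell}\sum_P\Bigl(b^2\mu_P\ln\frac{z_P}{\mu_P}-z_PQ_P\Bigr),\qquad Q_P=\sum_{a\in P}\frac{R_ae^{\ell(P,a)}}{Y_a(\ell_a)} .$$

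Since $D(R)\ge D(R+\delta\mathbf 1)-\delta|A|$ for every $\delta>0$, it suffices to bound $D(R)$ for $R>0$.

For each arc take the point $(y_a,f_a)$ of Proposition 6 and set $\ell_a=-\ln f_a$, so that $Y_a(\ell_a)=y_a$. Then $Q_P$ results from applying $Q\mapsto Q/f_a+R_a/y_a$ along $P$, starting from 0. Let $Q_P^*$ result in the same way from the points $(y_{P,a},f_{P,a})$. Induction along $P$ gives $Q_P^*\ge\Phi(Q_P)$.

Multiply (6) by $R_a$, sum over $a$, and use (7). This gives

$$\sum_aR_a\ge\sum_P\mu_PQ_P^*\ge\sum_Pb^2\mu_P\Bigl(1+\ln\frac{Q_P}B\Bigr).$$

With $z_P=b^2\mu_P/Q_P$ we conclude that

$$D(R)\ge\sum_Pb^2\mu_P\Bigl(1+\ln\frac{Q_P}B+\ln\frac{b^2}{Q_P}-1\Bigr)=b^2\mu\ln\kappa .\qquad\square$$

*Proof of Theorem 4.* We may assume that $1/\varepsilon$ is a large integer. We obtain the ratio $\kappa(1-O(\varepsilon))$, which suffices.

**Step 1: a time-sharing solution.** Sending $\min_au_a$ units along one simple path shows that $\mathrm{OPT}\ge T_0:=2^{-|N|}\min_au_a$.

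Replace each arc $a$ by parallel copies $j=1,\dots,J$. Copy $j$ has nominal output $y_{a,j}=(1-\varepsilon)^ju_a$, and its constant gain is the largest $f$ with $(y_{a,j},f)\in\Omega_a$. A polynomially large $J$ ensures $\sum_ay_{a,J}\le\varepsilon T_0$. Solve the linear program that maximizes the delivered generalized multi-commodity flow on the copies, subject to

$$\sum_j\frac{\text{output of copy }(a,j)}{y_{a,j}}\le1\qquad\forall a .$$

Its value is at least $(1-\varepsilon)^2\mathrm{OPT}$. To see this, take the walks of any feasible solution of (3), with the source arcs at the points $(s^k,1)$. By (4), the walks that meet an arc with $y_a<y_{a,J}$ deliver at most $\varepsilon T_0$ in total. Remove them. On each remaining arc use the copy with the largest $y_{a,j}\le y_a$. Its gain is at least $f_a$, and $y_{a,j}\ge(1-\varepsilon)y_a$. By (4), the delivery rates $(1-\varepsilon)z_P$ are feasible.

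All gains are at most 1, so no cycle generates flow. Generalized flow decomposition [12] therefore writes the delivered flow as a sum over polynomially many simple paths. This is a time-sharing solution. If it has $p$ paths and value $\mu$, delete the paths with $\mu_P<\varepsilon\mu/p$. This loses at most an $\varepsilon$ fraction of the value, which we continue to call $\mu$.

**Step 2: rounding.** Solve the program of Proposition 7 to additive error $\varepsilon\mu$. We check that this takes polynomial time.

Every feasible point has $z_P\le S$. Since $\mu_P/\mu\ge\varepsilon/p$, a feasible point with objective at least $-\mu$ has all $|\ln z_P|$ polynomially bounded. We may set $\ell_a=0$ on source arcs. On any other arc of a path $P$, the supply constraint gives $\ell_a\le\ln(S/z_P)$. As $\ln\kappa>-1$, we may confine $(\ln z,\ell)$ to a box of polynomial side length.

The constraints (5) are convex on this box, and they and their gradients can be evaluated to any precision in polynomial time. If the box is large enough, the feasible set contains a known unit cube, with $1\le\ell_a\le2$ and all $z_P$ very small. The ellipsoid method [14] therefore finds a feasible point of the required accuracy. By Jensen's inequality,

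$$\sum_Pz_P\ge\mu\exp\Bigl(\sum_P\frac{\mu_P}\mu\ln\frac{z_P}{\mu_P}\Bigr)\ge e^{-\varepsilon}\kappa\mu .$$

**Step 3: realization.** Replace each $z_P$ by a rational number between $(1-2\varepsilon)z_P$ and $(1-\varepsilon)z_P$. Proposition 2 realizes these rates exactly.

For the new rates, the solutions of (5) in the box $[0,\ell+\mathbf 1]$ form a convex set that contains the cube $\ell+[0,\varepsilon/|A|]^A$. The ellipsoid method finds a point of this set whose coordinate sum is within $\delta$ of the minimum. That point dominates $\ell^\circ$, so it is within $\delta$ of $\ell^\circ$ in the 1-norm. It determines all path flows, and hence $r$, $x$ and $\alpha$, within a factor $e^{2\delta}$. □

## 4 Complexity of Approximation

We now show that the ratio in Theorem 4 is optimal.

**Theorem 8.** *For every $\varepsilon>0$ it is NP-hard to approximate OPT within a factor $\kappa+\varepsilon$. This holds even if all supplies are equal and every arc has gain function $1/(1+t)$. It also holds without admission control.*

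On a satisfiable instance, we will be able to choose routes so that all packets sharing an arc are at the same stage of their journey. Heavy losses can then be confined to packets that have just started. On an unsatisfiable instance, almost every route will see a constant loss rate along its length, and this forces the factor $v^2/(e^v-1)$.

**Definition 9.** An instance of *Label Cover* consists of a bipartite graph on $U\cup W$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{pv}:\Sigma\to\Sigma'$ for each edge $pv$ with $p\in U$, $v\in W$. A labeling $\lambda$ of $U$ by $\Sigma$ and of $W$ by $\Sigma'$ *satisfies* $pv$ if $\pi_{pv}(\lambda_p)=\lambda_v$.

We use the following consequence of the PCP and parallel repetition theorems [3, 11, 18]. For every $\gamma>0$ there are fixed alphabets and fixed degrees $d_U,d_W$ for which it is NP-hard to distinguish biregular instances of two kinds:

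- *yes-instances*, where some labeling satisfies every edge;
- *no-instances*, where no labeling satisfies more than a $\gamma$ fraction of the edges.

We also need a gadget of constant size. All expectations below are uniform.

**Proposition 10.** *For all integers $C,g\ge2$ and every $\delta\in(0,1)$ there are finite sets $X,Z$, an integer $D$, and maps $\psi_1,\dots,\psi_C:Z\to X$ such that:*

1. *each $\psi_c$ is at most $D$-to-one, and $|Z|\ge(1-\delta)D|X|$;*
2. *for $c\ne c'$ and $F,H:X\to[0,1]$, we have $\bigl|\mathbb E_\zeta F(\psi_c\zeta)H(\psi_{c'}\zeta)-\mathbb EF\,\mathbb EH\bigr|\le\delta$;*
3. *the bipartite multigraph with edges $\{\zeta,\psi_c\zeta\}$ has no cycle of length at most $g$.*

*Proof.* Put $\delta'=\delta/4$. Take $|X|=n$ and $|Z_0|=D_0n$, with $D_0$ large and then $n$ large. Choose all values $\psi_c\zeta$, $\zeta\in Z_0$, independently and uniformly.

By Hoeffding's inequality, property 2 with error $\delta'$ fails for some pair of indicator functions with probability at most $2C^24^ne^{-2\delta'^2D_0n}<1/4$. By bilinearity, indicator functions suffice.

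Let $D=\lceil(1+\delta')D_0\rceil+1\le(1+2\delta')D_0$. Call $\zeta$ bad if it lies on a cycle of length at most $g$, or if for some $c$ the point $\psi_c\zeta$ has more than $D$ preimages under $\psi_c$. The expected number of cycles of length $2i$ is at most $(D_0C^2)^i$, independently of $n$. By Chebyshev's inequality, the second event has probability at most $C/(\delta'^2D_0)$.

So with probability at least $1/2$, at most a $\delta'$ fraction of $Z_0$ is bad. Deleting the bad elements changes the averages in property 2 by at most $\delta'$, and gives all three properties. □

Fix a large integer $m$, and put $q=m^2$ and $\eta=m^{-3}$. A *path system* has a set $E$ of *links* and a set $\mathcal K$ of commodities. Each commodity has a list of *options*. An option is a sequence of $L=qh$ links, divided into $q$ consecutive *blocks* of $h$ links. The *incidence graph* is the bipartite multigraph on $\mathcal K\cup E$ with one edge for each occurrence of a link in an option of a commodity.

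**Proposition 11.** *For every $m\ge2$ there are constants $\gamma,h,\Delta$ and a polynomial-time map from the Label Cover instances above to path systems with the following properties.*

1. *The incidence graph has no cycle of length at most $2mL$, and $(1-\eta)\Delta|E|\le L|\mathcal K|\le\Delta|E|$.*
2. *For a yes-instance, one can assign each link a stage in $\{1,\dots,q\}$ and select one option per commodity, so that block $j$ of every selected option consists of links of stage $j$. Each link lies in at most $\Delta$ selected options.*
3. *For a no-instance and any $F:E\to[0,1]$, all but an $\eta$ fraction of the commodities are balanced for $F$. This means that the averages of $F$ on any two of their blocks differ by at most $\eta$.*

*Proof.* **Construction.** Take $\gamma<\eta^4/(1024q)$. A *link type* is a pair $(v,\omega)$ with $v\in W$ and $\omega\in\{1,\dots,q\}^{\Sigma'}$.

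Each $p\in U$ has one template option for each $\lambda\in\Sigma$. Its block $j$ lists, $\rho$ times each and in any order, all types $(v,\omega)$ such that $v$ is adjacent to $p$ and $\omega(\pi_{pv}(\lambda))=j$. Thus $h=\rho\, d_Uq^{|\Sigma'|-1}$. Choose $\rho$ large and $\delta\le\eta$ small so that

$$16\,q|\Sigma|\,(1/h+3\delta)/\eta^2\le\eta/2. \tag{10}$$

Color the entries of the templates so that two entries get different colors whenever they belong to the same $p$ or have the same type. All degrees are bounded, so a greedy coloring uses at most a constant number $C$ of colors. Apply Proposition 10 with this $C$ and $\delta$, and with $g=2mL$.

The links are the triples $(v,\omega,\xi)$ with $\xi\in X$. The commodities are the pairs $(p,\zeta)$ with $\zeta\in Z$. The options of $(p,\zeta)$ are the templates of $p$, with each entry $(v,\omega)$ of color $c$ replaced by $(v,\omega,\psi_c\zeta)$. Put $\Delta=\rho\, d_WD$.

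**Property 1.** Projection to the last coordinate maps the incidence graph to the graph of Proposition 10. By the choice of colors, this map is injective on the edges at each vertex. A cycle therefore maps to a closed walk without backtracking, which contains a cycle of no greater length. Also, $d_U|U|=d_W|W|$ gives

$$\frac{L|\mathcal K|}{\Delta|E|}=\frac{|Z|}{D|X|}\in[1-\eta,1].$$

**Property 2.** Given a satisfying labeling, assign stage $\omega(\lambda_v)$ to $(v,\omega,\xi)$, and select option $\lambda_p$ for $(p,\zeta)$. Each type occurs $\rho d_W$ times in the selected templates, and each $\psi_c$ is at most $D$-to-one.

**Property 3.** Let $F_v(\omega)=\mathbb E_\xi F(v,\omega,\xi)$. Call $p$ *biased* if the average of these values on some template block of $p$ differs by more than $\eta/4$ from $\mathbb E_{v\sim p}\mathbb EF_v$. Let

$$I_v=\bigl\{\tau\in\Sigma':\ |\mathbb E[F_v\mid\omega(\tau)=j]-\mathbb EF_v|>\eta/8\text{ for some }j\bigr\}.$$

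The coordinates of $\omega$ are independent, so $\sum_\tau\operatorname{Var}\mathbb E[F_v\mid\omega(\tau)]\le\operatorname{Var}F_v\le1$. Each $\tau\in I_v$ contributes at least $\eta^2/(64q)$. Hence $|I_v|\le64q/\eta^2$.

If $p$ is biased through option $\lambda$, then $\pi_{pv}(\lambda)\in I_v$ for at least an $\eta/8$ fraction of its neighbors $v$. Label each biased $p$ by such a $\lambda$, and each $v$ by a random element of $I_v$ when this set is nonempty. If an $\eta/2$ fraction of $U$ were biased, the expected fraction of satisfied edges would be at least $\eta^4/(1024q)>\gamma$. So less than an $\eta/2$ fraction is biased.

Now fix $p$ and one template block. Its $h$ entries have distinct colors. For each entry, consider the function $F(v,\omega,\psi_c\zeta)-F_v(\omega)$ of $\zeta$. By property 2 of Proposition 10, applied also with a constant function, the product of any two of these has mean at most $3\delta$. Their average therefore has mean square at most $1/h+3\delta$.

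By Markov's inequality and (10), for all but an $\eta/2$ fraction of $\zeta$, every block average of $(p,\zeta)$ is within $\eta/4$ of its template average. If $p$ is also unbiased, then $(p,\zeta)$ is balanced. □

We turn the path system into a network as follows.

- Each link becomes an arc with its own two end nodes.
- Each commodity has its own origin and destination, and supply $m/\Delta$.
- Each option $(e_1,\dots,e_L)$ of commodity $k$ gets $L+1$ *connectors*: from $o^k$ to the tail of $e_1$, from the head of each $e_i$ to the tail of $e_{i+1}$, and from the head of $e_L$ to $d^k$. We say that they belong to $k$, although any commodity may use them.
- Each connector consists of $n_0$ new parallel paths of two arcs, where $n_0$ is a large constant.

Every arc has $\beta_a=0$ and $u_a=L$. Dividing all supplies and capacities by $L$ gives the gain function $1/(1+t)$. Put $V=|E|/L$, so that $S\le mV$. Below, $o(1)$ denotes a quantity that tends to 0 as $m\to\infty$, uniformly over instances.

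**Proposition 12.** *For a yes-instance, $\mathrm{OPT}\ge(1-o(1))V$.*

*Proof.* We verify (5). Each commodity delivers

$$z=\frac{e^{-1/m}}{\Delta}\Bigl(\frac m{m+1}\Bigr)^2$$

along its selected option, split evenly within each connector. Set $\ell_a=1/(2m(L+1))$ on connector arcs. These arcs contribute $1/m$ to $\ell(P)$. On a link of stage $j$ set

$$\ell_e=\frac1h\ln\frac{j+m}{j+m-1}.$$

The links in blocks $j,\dots,q$ of a selected option contribute $\ln\frac{q+m}{j+m-1}$ to $\ell(P)$.

The amount to be admitted is $ze^{1/m}(m+1)\le m/\Delta$, as required. A link of stage $j$ has

$$y_e(\ell)\le\Delta ze^{1/m}\frac{q+m}{j+m-1}=\frac m{m+1}\cdot\frac q{j+m-1}\le\frac q{j+m},$$

while

$$Y_e(\ell_e)=L(1-e^{-\ell_e})\ge\frac Lh(1-e^{-h\ell_e})=\frac q{j+m}.$$

A connector arc carries at most $m/n_0$, so its constraint holds when $n_0$ is large. Proposition 2 gives throughput $z|\mathcal K|\ge(1-o(1))V$. □

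**Proposition 13.** *For a no-instance, $\mathrm{OPT}\le(\kappa+o(1))V$.*

*Proof.* Fix a feasible solution and its walks. Call a walk *canonical* if its sequence of links is an option of its own commodity.

**Step 1: other walks deliver little.** The incidence graph has no parallel edges, so a link occurs at most once among the options of a commodity. Consecutive connectors that belong to the same commodity therefore move forward along one option.

It follows that a noncanonical walk of commodity $k$ uses a connector of another commodity. Its first and last connectors belong to $k$. List the successive owners of its connectors, and the links at which the owner changes. This is a walk from $k$ to $k$ in the incidence graph. It never backtracks, since successive owners differ and successive listed links differ. So it contains a cycle, and the original walk has more than $mL$ links.

Let $T'$ be the amount delivered on noncanonical walks. Proposition 3 and $T\le mV$ give

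$$mL\,T'\le\sum_{e\in E}w_e\le\Bigl(|E|\sum_{e\in E}w_e^2\Bigr)^{1/2}\le\sqrt{|E|\,L\,mV}=LV\sqrt m .$$

Thus $T'\le V/\sqrt m$.

**Step 2: two more small classes.** Each link has gain $1-y_e/L\le e^{-y_e/L}$. A canonical walk whose links have average output above $2\ln m$ therefore has $\sigma_{P,0}\le m^{-2}$. By (4), such walks deliver at most $S/m^2\le V/m$ in total.

Define two functions from $E$ to $[0,m]$:

$$F(e)=\min\{y_e+1/m,\ m\},\qquad H(e)=\frac1{y_e+1/m}.$$

Commodities that are unbalanced for $F/m$ or for $H/m$ deliver at most $2\eta S\le2V/m^2$.

**Step 3: the remaining walks.** Let $P$ be a canonical walk in neither class. Let $\bar F$ and $\bar H$ be the averages of $F$ and $H$ over its links. Then $0<\bar F\le3\ln m$, and the block averages are within $m^{-2}$ of $\bar F$ and $\bar H$.

We have $F(e)H(e)=1$ unless $F(e)=m$, which happens on at most a fraction $\bar F/m$ of the links. Cauchy–Schwarz gives $\bar F\bar H\ge(1-\bar F/m)^2$. Hence every block average of $H$ is at least $(1-o(1))/\bar F$.

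Write $\sigma_{P,e}$ for the product of the gains after link $e$. If $e$ lies in block $j$, then counting only the links of later blocks gives

$$\ln\frac1{\sigma_{P,e}}\ge\frac{q-j}q\,\bar F-\frac2m .$$

Moreover, $\frac1q\sum_{j=1}^qe^{(q-j)\bar F/q}\ge e^{-\bar F/q}(e^{\bar F}-1)/\bar F$. Therefore

$$\frac1L\sum_{e\in P\cap E}\frac{H(e)}{\sigma_{P,e}}\ \ge\ (1-o(1))\,\frac{e^{\bar F}-1}{\bar F^2}\ \ge\ \frac{1-o(1)}\kappa .$$

Multiply by $z_P$ and sum over the remaining walks. By (4), the left side sums to at most $\frac1L\sum_{e\in E}H(e)y_e\le V$. These walks therefore deliver at most $(\kappa+o(1))V$. □

For a large enough fixed $m$, Propositions 12 and 13 prove Theorem 8 for problem (3).

To remove admission control, give each origin an additional arc into a new directed cycle of length two. Origins have no incoming arcs, so sending flow on this arc is equivalent to not admitting it. The optimal value is unchanged, and the proof of Theorem 8 is complete.

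## 5 Routing Policies for Threshold Zero

When all thresholds vanish, simpler policies suffice, and their guarantees hold in every steady state.

**Theorem 14.** *Let all $\beta_a=0$.*

1. *Without admission control, one can compute in polynomial time a rational policy whose loss, in every steady state, is at most $4/3$ times the minimum loss. Unless P = NP, this problem has no polynomial-time approximation scheme.*
2. *With admission control, for every $\varepsilon>0$ one can compute in polynomial time a rational policy whose throughput, in every steady state, is at least $(\kappa-\varepsilon)\mathrm{OPT}$.*

Consider ordinary lossless multi-commodity flows, with values $z^k\ge0$ and total arc loads $w_a$. Define

$$\mathcal E(z,w)=\sum_k\frac{(s^k-z^k)^2}{s^k}+\sum_a\frac{w_a^2}{u_a},$$

and let $\mathcal E^*$ be its minimum. Expanding the square and applying Proposition 3 shows that every feasible solution of (3) has

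$$S-T\ge\mathcal E^*. \tag{11}$$

A rational minimizer can be found in polynomial time [17]. In a minimizer, $z^k\le s^k$ and the flow of each commodity is acyclic. We may therefore write $w=\sum_kz^k\varphi^k$, where $\varphi^k$ is an acyclic unit flow from $o^k$ to $d^k$. If $z^k=0$, take any simple path.

Any family $\varphi$ of acyclic unit flows defines a policy, with $\alpha^k_{ij}$ proportional to $\varphi^k_{ij}$ at every node that $\varphi^k$ leaves. Steady states exist by Brouwer's theorem, applied to the vector of gains. The fractions $\alpha^k$ generate a random path $P_k$ that contains arc $a$ with probability $\varphi_a^k$.

In a steady state put $\ell_a=\ln(1+t_a/u_a)$. By Proposition 1, $T=\sum_kr^k\,\mathbb Ee^{-\ell(P_k)}$. By (8), the amount dropped on arc $a$ is

$$t_a-y_a=u_a\frac{(t_a/u_a)^2}{1+t_a/u_a}\ge u_a\ell_a^2. \tag{12}$$

**Proposition 15.** *Let all $\beta_a=0$, and route all supply according to acyclic unit flows $\varphi^k$. For any numbers $0\le z^k\le s^k$, every steady state has loss at most $\frac43\mathcal E\bigl(z,\sum_kz^k\varphi^k\bigr)$.*

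*Proof.* For $\theta\in[0,1]$ and $v\ge0$,

$$1-e^{-v}\le(1-\theta)^2+\theta v .$$

Indeed, for $v\ge2$ the right side is at least 1. For $v\le2$ it is at least $1-(1-v/2)^2\ge1-e^{-v}$.

Apply this with $\theta=z^k/s^k$ and $v=\ell(P_k)$, take expectations, multiply by $s^k$, and sum. With $w=\sum_kz^k\varphi^k$, the loss $\Lambda$ satisfies

$$\Lambda\le\sum_k\frac{(s^k-z^k)^2}{s^k}+\sum_aw_a\ell_a\le\mathcal E(z,w)+\frac14\sum_au_a\ell_a^2\le\mathcal E(z,w)+\frac\Lambda4 .$$

The last step uses (12). □

*Proof of Theorem 14.* The algorithm in part 1 follows from (11) and Proposition 15, applied to a minimizer. For the hardness claim, use the instances of Section 4 with a large fixed $m$. Their losses are at most $mV$, and the bounds for yes-instances and no-instances differ by at least $V/4$.

For part 2, let $(z,w)$ be a minimizer and let $Z=\sum_kz^k$. Optimality under scaling gives

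$$\sum_a\frac{w_a^2}{u_a}+\sum_k\frac{(z^k)^2}{s^k}=Z .$$

Hence $\mathcal E^*=S-Z$, and $\mathrm{OPT}\le Z$ by (11). Route according to $\varphi$, and admit

$$r^k=\frac{2bz^k}{1+2bz^k/s^k}\le s^k .$$

This is equivalent to sending $2bz^k$ into a private first arc with threshold 0 and capacity $s^k$. Include these arcs in the paths $P_k$, and give them load $w_a=z^k$. Then $\sum_aw_a^2/u_a=Z$.

Define $v>0$ by writing the total amount dropped as $2bZ-T=v^2Z$. Cauchy–Schwarz and (12) give

$$\sum_kz^k\,\mathbb E\ell(P_k)=\sum_aw_a\ell_a\le vZ .$$

By Jensen's inequality, $T\ge2bZe^{-v}$, that is, $2b(1-e^{-v})/v^2\ge1$. The left side is decreasing in $v$ and equals 1 at $v=b$. So $v\le b$, and

$$T\ge(2b-b^2)Z=\kappa Z .$$

The bound given by this argument depends continuously on the multiplier $2b$. A nearby rational multiplier therefore gives $\kappa-\varepsilon$. □

## 6 Robust Routing Policies

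The robust model of [7] seeks one policy for a finite list of demand vectors. For the loss objective, one policy can serve all demand vectors. Call a network *symmetric* if it arises from a connected undirected graph by replacing each edge $e$ by two opposite arcs of capacity $u_e$.

**Theorem 16.** *Consider a symmetric network with $n\ge2$ nodes and all $\beta_a=0$. Route each commodity according to the unit electrical flow from $o^k$ to $d^k$, with conductances $u_e$ and without admission control. For every supply vector and every steady state, the loss is at most $\frac{32}3\ln^2n$ times the minimum loss for that supply vector. This holds even if the minimum is taken over solutions that use admission control.*

Orient the edges arbitrarily. Let $\Gamma_{ee'}$ be the current on $e$ when a unit current is sent between the ends of $e'$. We use the localization theorem of Gurel-Gurevich, Nachmias and Sachdeva [15], as stated in [13, Lemma 3]:

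> For all positive conductances, the matrix with entries $|\Gamma_{ee'}|\sqrt{u_{e'}/u_e}$ has spectral norm at most $2\ln n$.

*Proof of Theorem 16.* Fix the supplies and let $(z,w)$ minimize $\mathcal E$. The unit electrical flows $\varphi^k$ are acyclic. Put $\tilde w=\sum_kz^k\varphi^k$. Let $W_e$ and $\tilde W_e$ be the sums of $w$ and of $\tilde w$ over the two arcs of $e$.

By linearity, $\Gamma$ maps any flow of value $z^k$ from $o^k$ to $d^k$ to the electrical flow $z^k\varphi^k$. Hence $\tilde W_e\le\sum_{e'}|\Gamma_{ee'}|W_{e'}$, and

$$\sum_a\frac{\tilde w_a^2}{u_a}\le\sum_e\frac{\tilde W_e^2}{u_e}\le4\ln^2n\sum_e\frac{W_e^2}{u_e}\le8\ln^2n\sum_a\frac{w_a^2}{u_a}.$$

Since $8\ln^2n\ge1$, we get $\mathcal E(z,\tilde w)\le8\ln^2n\cdot\mathcal E^*$. Proposition 15 and (11) finish the proof. □

The numbers $z^k$ enter only the analysis. The policy itself needs no information about the demand.

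## 7 Conclusion and Future Work

For commodities of equal value and with admission control, throughput under RED can be approximated within any factor below $\kappa=0.6476\ldots$, and within no factor above it unless P = NP. For threshold zero, a quadratic program that ignores packet drops yields a policy within $4/3$ of the minimum loss. On symmetric networks, the same analysis gives a policy that is robust to all demands.

Several questions remain. The model of [7] allows unequal commodity values, and we have not determined how the threshold depends on their spread. For minimum loss with threshold zero, the best achievable ratio is greater than 1 unless P = NP and is at most $4/3$, but its value is open. Finally, for positive thresholds Theorem 4 provides one good steady state. It would be useful to know whether the ratio $\kappa$ can be guaranteed in all steady states, as it is for threshold zero.
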